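# Information Cascades on Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study information cascades among people who observe only those near them. Place $n$ nodes uniformly at random on a $d$-dimensional torus. Each in turn takes the majority of a private signal, correct with probability $p\in(1/2,1)$, and the decisions of the earlier nodes within a given radius. On $G(n,q)$ this rule is known to make $\Theta(\log n)$ mistakes for the best $q$. We ask what the best radius achieves.

The answer depends on the dimension. For every $p$ and every radius, the expected number of wrong nodes is $\Omega(n)$ for $d=1$, at least $ne^{-O(\sqrt{\log n})}$ for $d=2$, and $\Omega((\log n)^{d/(d-1)})$ for $d\ge3$. We prove matching upper bounds for $d=2$ and $d\geq4$ when $p$ is close enough to 1. If nodes with fewer than a large constant number of earlier neighbors follow their own signal, the upper bounds hold for every $p$ and every $d\ge2$. In both settings we also determine the failure probability of each node, up to a constant factor in the exponent. The proofs rest on the fact that a wrong cascade shrinks by mean curvature in logarithmic time.

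## 1 Introduction

A diner who sees that all her neighbors chose one restaurant may follow them against her own information. Those who come after her learn nothing from her choice and do the same. Such an information cascade can lead a whole population to the wrong decision [3, 7].

Wan, Xia, Li and Moscibroda [20] showed that limiting what people see can prevent this. Suppose every node follows the majority of its signal and its earlier neighbors. On the empty graph and on the complete graph, a constant fraction of the nodes is wrong in expectation. On $G(n,q)$ with a suitable $q=\Theta(1/\log n)$, only $\Theta(\log n)$ nodes are wrong, and no topology does better in order of magnitude.

In $G(n,q)$ every node polls the whole population, so there is a single cascade. Diners, however, see the diners near them. Each district then starts its own cascade, and some of these are wrong. Decisions are never revised, so a wrong district can be corrected only through newcomers at its border. This suggests our question: *can a wrong cascade heal from its border, and how many mistakes does the best observation radius leave?*

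We answer it for random geometric graphs.

| Graph | Expected wrong nodes at the best density |
|---|---|
| $G(n,q)$ [20] | $\Theta(\log n)$ |
| circle, $d=1$ | $\Theta(n)$ |
| torus, $d=2$ | $n\exp(-\Theta(\sqrt{\log n}))$ |
| torus, $d\ge3$ | $\Theta((\log n)^{d/(d-1)})$ |

Our lower bounds hold for every $p$. For the plain Majority Algorithm, our upper bounds require $p$ close to 1 and $d\ne3$. With a large constant *quorum*, below which a node follows its own signal, they hold for every $p>1/2$ and every $d\ge2$. The lower bounds apply to that rule too.

The exponents have a simple source. Take the observation radius as the unit of length. A newcomer on the border of a wrong ball of radius $R$ sees slightly more of the outside than of the inside. The border therefore retreats by about $1/R$ whenever the population doubles, and the ball survives about $R^2$ doublings. A thin wrong shell survives just as long, and it forms with probability $e^{-O(R^{d-1})}$. Hence a node with about $k$ earlier neighbors fails with probability at least $\exp(-O((\log k)^{(d-1)/2}))$. A flat slab around a torus of side $\ell$ never disappears, and it forms with probability $e^{-O(\ell^{d-1})}$.

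We state the results in Section 4 and construct shells and slabs in Section 5. The main work is in Section 6, where we show under the conditions above that no other obstacle is substantially more likely.

## 2 Related Work

The model, the objective and the idea of tuning the density come from [20]. Letting some agents act on their signals alone was studied by Sgroi [19] and by Peres, Rácz, Sly and Stuhl [18]. Our quorum is a local version of this device and of the plant nodes proposed in [20]. Several papers ask which graphs and orderings make the fraction of wrong nodes vanish [2, 12, 15]. In particular, Lu, Chong, Lu and Gao [15] treat grids with a designed ordering, and they show that constant average degree rules out learning in random order. We know of no earlier determination of error rates for majority cascades on random geometric graphs.

The closest spatial process is Poissonian coloring, in which each new point copies its nearest predecessor [1, 5]. There the colors keep their territories, and the object of study is their frontier. We protect a young cascade by an empty layer around it, as is also done in [5].

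Curvature is familiar in models where opinions are revised. Repeated local majorities approximate motion by mean curvature [4, 9, 16], and Bierwirth and Lengler [6] study interfaces of majority dynamics on heterogeneous spatial graphs. The balance between a cost $R^{d-1}$ and a lifetime $R^2$ is the droplet heuristic of Huse and Fisher [14] for the Ising model. For zero-temperature Glauber dynamics with a strong initial bias, Fontes, Schonmann and Sidoravicius [10] proved a stretched exponential upper bound by multiscale analysis; see also [17]. These results do not apply to our process, in which every past decision keeps its vote and the degrees grow without bound.

Our upper bound borrows three ideas. Its barrier is a sum of Gaussians with the normalization of Huisken [13], used in the spirit of Brakke's clearing-out lemma [8]. Critical points of the barrier are handled by a quartic penalty, as in Barles and Georgelin [4]. Defects are removed scale by scale, as in [10, 11]. None of the theorems of these papers is assumed.

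## 3 Preliminaries

Nodes $1,\dots,n$ have independent uniform positions on the torus $(\mathbb R/\ell\mathbb Z)^d$. Two nodes are adjacent if their distance is at most 1, so choosing the radius amounts to choosing $\ell>0$. With $v_d$ the volume of the unit ball, the edge density is $q=v_d\ell^{-d}$ when $\ell\ge2$. The private signals are independent, and each equals the ground truth with probability $p\in(1/2,1)$.

Nodes decide in order, using the *Majority Algorithm with quorum* $K\ge2$. A node with fewer than $K$ earlier neighbors outputs its signal. Any other node outputs the majority of its signal and the decisions of its earlier neighbors, breaking ties toward its signal. The case $K=2$ is the Majority Algorithm of [20].

Let $\mathcal E_i$ be the failure probability of node $i$, and let $\mathcal E=\sum_{i\le n}\mathcal E_i$. Constants may depend on $d,p,K$, but never on $n,i,\ell$. We write
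$$\alpha=\frac{d-1}{2},\qquad \kappa=\frac1{2(d+1)},\qquad \operatorname{tr}_\nu H=\operatorname{tr}H-\nu^{T}H\nu$$
for a unit vector $\nu$ and a symmetric matrix $H$.

**Logarithmic time.** Let the nodes arrive at the times $t_1<t_2<\cdots$ of a Poisson process of rate $\ell^d$, continued forever. They then form a space-time Poisson process of intensity 1. We call $\tau=\ln t$ the *log-time*.

The *margin* $M(x,\tau)$ is the number of correct nodes minus the number of wrong nodes within distance 1 of $x$ that arrive before log-time $\tau$. The point $(x,\tau)$ is *positive* if $M\ge K$ and *negative* if $M\le-K$. A node arriving at a positive point is correct, and one arriving at a negative point is wrong.

Put $\tau_i=\ln(i\ell^{-d})$ and $I_i=[\tau_i-1,\tau_i+1]$. By the Chernoff bound, $\ln t_i\notin I_i$ has probability at most $2e^{-i/3}$. Let $P_i^+$ (resp. $P_i^-$) be the probability that $(x,\tau)$ is positive (resp. negative) for all $\tau\in I_i$. By translation invariance, these do not depend on $x$. The position of node $i$ is independent of $t_i$ and of the earlier nodes, so
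$$P_i^--2e^{-i/3}\le\mathcal E_i\le1-P_i^++2e^{-i/3}.\tag{1}$$

**Regular points.** When $\ell$ is large, divide the torus into cubic *cells* of side $\ell/\lceil\ell\rceil$. For an integer $j$, cut the product of a cell and the time interval $(0,e^{j+1}]$ into $j^{20}$ equal parts along each of its $d+1$ axes. The cell is *$j$-regular* if the number of nodes in each resulting box is within a factor $1\pm j^{-20}$ of its mean. For $j$ large in terms of $d$, the Chernoff and union bounds give
$$\Pr[\text{a given cell is not $j$-regular}]\le\exp(-e^{j/2}).\tag{2}$$
The same holds if we count only the nodes with correct signals. A point $(x,\tau)$ is *regular* if every cell meeting the unit ball around $x$ is $\lfloor\tau\rfloor$-regular.

We write an earlier neighbor of $(x,\tau)$ as $(x+\xi,\tau-\eta)$ and call $(\xi,\eta)$ its *coordinates*. A uniform point of the cylinder $\{|\xi|\le1\}\times(0,e^\tau)$ has $\xi$ uniform in the unit ball and $\eta$ an independent exponential variable of mean 1. We denote this law by $\pi$.

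## 4 Random Geometric Graphs

The failure probability of node $i$ is governed by the length
$$m_i=\min\Big\{\ell,\ \sqrt{\ln(2+i\ell^{-d})}\Big\}.$$

**Theorem 4.1.** *For all $d\ge1$, $p\in(1/2,1)$ and $K\ge2$ there are $c,C>0$ such that, for all $\ell$ and $i$,*
$$\mathcal E_i\ge c\exp(-Cm_i^{d-1}).$$

**Theorem 4.2.** *Let $d\ge2$. There are $p_0(d)<1$ and $K_0(d,p)$ such that, under either of the conditions*

- **(A)** $K=2$ *and* $p\ge p_0(d)$,
- **(B)** $p>1/2$ *and* $K\ge K_0(d,p)$,

*there are $c,C>0$ such that, for all $\ell$ and $i$,*
$$\mathcal E_i\le C\exp(-cm_i^{d-1}).$$
*Under (B) one may take $c=2$.*

**Theorem 4.3.** *As $n\to\infty$,*
$$\inf_{\ell>0}\mathcal E=\begin{cases}\Theta(n)&d=1,\\ n\exp(-\Theta(\sqrt{\log n}))&d=2,\\ \Theta((\log n)^{d/(d-1)})&d\ge3.\end{cases}$$
*The lower bounds hold for all $p$ and $K$. The upper bounds hold under (A) or (B) when $d=2$ or $d\ge4$, and under (B) when $d=3$.*

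**Remark.** At the density $q=\Theta(1/\log n)$ that is best for $G(n,q)$, Theorem 4.1 gives $\mathcal E\ge n^{1-o(1)}$ in every fixed dimension.

Two technical lemmas describe the vote at a single point (proofs in Appendix A). In both, $(x,\tau)$ is regular, $\tau$ is large in terms of $d$, and $K\le e^{\tau/2}$. Both remain true with "wrong" and "negative" in place of "correct" and "positive".

**Lemma 4.4.** *Let $A\subseteq\{\eta\le4\ln\tau\}$ satisfy $\pi(A)\ge\frac12+\tau^{-3}$. If every earlier neighbor with coordinates within distance $\tau^{-10}$ of $A$ is correct, then $(x,\tau)$ is positive.*

**Lemma 4.5.** *There is a constant $C_d$ with the following property. Let $\nu$ be a unit vector, $H$ a symmetric matrix and $a,\sigma$ real numbers, with $\|H\|,|a|,|\sigma|\le\delta\le1/C_d$ and*
$$a+\sigma-\kappa\operatorname{tr}_\nu H\ge C_d\delta^2+\tau^{-5/2}.$$
*Suppose that every earlier neighbor with $\eta\le5\ln\tau$ and $\nu\cdot\xi+\frac12\xi^TH\xi-a\eta<\sigma$ is correct. Then $(x,\tau)$ is positive.*

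Here $a$ plays the role of the speed of a border and $\operatorname{tr}_\nu H$ that of its curvature.

### 4.1 Proof of Theorem 4.3

For $d=1$, Theorem 4.1 bounds every $\mathcal E_i$ below by a constant.

For $d=2$, we always have $m_i\le\sqrt{\ln(2+n)}$, which gives the lower bound. For the upper bound take $\ell=\sqrt{\ln n}$. Then $m_i\ge\frac12\sqrt{\ln n}$ for $\sqrt n\le i\le n$, and Theorem 4.2 applies.

Let $d\ge3$, and take $C$ from Theorem 4.1. If $C\ell^{d-1}\le\frac12\ln n$, then $\mathcal E=\Omega(\sqrt n)$. Otherwise $\ell^d=\Omega((\log n)^{d/(d-1)})$, and each node $i\le\ell^d$ has $m_i\le\sqrt{\ln3}$ and so fails with constant probability. This proves the lower bound.

For the upper bound, take $c,C$ from Theorem 4.2 and choose $\ell$ with $c\ell^{d-1}=\ln n$. Then
$$\mathcal E\le C+C\ell^d\int_0^\infty\exp\big(-c\ln^\alpha(2+t)\big)\,dt.$$
The integral converges for $d\ge4$. It also converges for $d=3$ when $c=2$. ∎

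## 5 General Lower Bound

In this section we build a wrong shell that shrinks slowly and a wrong slab that does not move. Put $r(\tau)=\sqrt{R^2-2(d-1)\kappa\tau}$. Note that $r(\tau)\ge R/\sqrt2$ for $\tau\le R^2/2$.

**Lemma 5.1.** *There are constants $T,R_0,C$ such that the following hold.*

1. *If $R_0\le R\le\ell/4$, then with probability at least $e^{-CR^{d-1}}$, all points with $T\le\tau\le R^2/2$ and $\big||x|-r(\tau)\big|\le1$ are negative.*
2. *If $\ell\ge4R_0$, then with probability at least $e^{-C\ell^{d-1}}$, all points with $\tau\ge T$ and $|x_1|\le1$ are negative.*

*Proof.* We first treat the shell. For a constant $C_1$ chosen below, put
$$h(x,\tau)=|x|-r(\tau),\qquad \omega(\tau)=C_1+3+\frac1\tau-\frac{C_1\tau}{R^2}.$$
Let $Z$ be the set of points with $T/2\le\tau\le R^2/2$ and $|h|<\omega$. On this range, $3\le\omega\le C_1+4$. We take $T$ to be a large integer, and then $R_0$ large.

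*Step 1: the shell sustains itself.* Suppose that the nodes of $Z$ before log-time $T$ are wrong, and that all points of $Z$ with $\tau\geq T$ are regular. We claim that the latter points are negative.

Fix such a point $(x,\tau)$. By induction on the arrivals, we may assume that all earlier nodes of $Z$ are wrong. Let $\varepsilon=\pm1$ be the sign of $h(x,\tau)$, chosen arbitrarily if $h=0$, and put
$$\nu=\frac{\varepsilon x}{|x|},\qquad H=\frac{\varepsilon(I-\nu\nu^T)}{|x|}.$$
For $|\xi|\le1$ and $\eta\le5\ln\tau$, Taylor's theorem gives
$$\varepsilon h(x+\xi,\tau-\eta)=|h(x,\tau)|+\nu\cdot\xi+\tfrac12\xi^TH\xi-\frac{\varepsilon(d-1)\kappa}{r(\tau)}\eta+O(R^{-2}).$$
The error is at most $C_2R^{-2}$ with $C_2=C_2(d)$, and the whole expression exceeds $-2$. Moreover,
$$\omega(\tau-\eta)\ge\omega(\tau)+\eta(\tau^{-2}+C_1R^{-2}).$$
So the neighbor lies in $Z$ whenever $\nu\cdot\xi+\frac12\xi^TH\xi-a\eta<\sigma$, where
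$$a=\frac{\varepsilon(d-1)\kappa}{r(\tau)}+\frac1{\tau^2}+\frac{C_1}{R^2},\qquad\sigma=-\frac{C_2}{R^2}.$$
Since $\varepsilon(1/r(\tau)-1/|x|)\ge0$, we obtain
$$a+\sigma-\kappa\operatorname{tr}_\nu H\ge\tau^{-2}+(C_1-C_2)R^{-2}.$$
Choose $C_1=C_2+8C_d$. Lemma 4.5 then applies with $\delta=2/R+\tau^{-2}$, and the claim follows.

*Step 2: the shell is cheap to create.* Put $\epsilon_j=\sum_{j'\ge j}\exp(-e^{j'/2})$, and choose $j_1>T$ with $\epsilon_{j_1}\le\frac12\exp(-e^T)$. A *core* cell is one that meets $\{|h(\cdot,0)|\le C_1+6\}$. A *moat* cell is any other cell within distance 1 of a core cell. For $R_0$ large, only core cells come within distance 1 of $Z$ before log-time $j_1+1$. We impose the following requirements.

- Each core cell is $j$-regular for all $j\ge T$, and all its nodes before log-time $T$ have wrong signals. Regularity bounds the number of these nodes, so this has probability at least a positive constant.
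- Each moat cell is empty before log-time $T$ and $j$-regular for all $j\ge j_1$. This has probability at least $\frac12\exp(-e^T)$.
- Each remaining cell that first comes within distance 1 of $Z$ during $[j,j+1)$ is $j'$-regular for all $j'\ge j$. This has probability at least $1-\epsilon_j$.

Distinct cells are independent. There are $O(R^{d-1})$ core and moat cells, and $O(R^{d-1})$ cells of the third kind for each $j$. As $\sum_j\epsilon_j<\infty$, all requirements hold with probability $e^{-O(R^{d-1})}$.

On this event, a core node arriving before log-time $T$ has a wrong signal and sees only core nodes. By induction, all these nodes are wrong. Step 1 now proves the first statement.

For the slab, use $h=x_1$, $\nu=\pm(1,0,\dots,0)$ and $H=0$, and drop all terms containing $R$ or $r$. There are $O(\ell^{d-1})$ core and moat cells, and no other cells are needed. ∎

*Proof of Theorem 4.1.* Let $\ell_0\ge4R_0$ be a large constant.

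If $\ell\le\ell_0$, split the torus into a bounded number $J$ of equal cubes of diameter at most 1. With constant probability, the first $JK$ nodes all have wrong signals and $K$ of them fall in each cube. Then every node is wrong.

If $\ell>\ell_0$ and $\tau_i\le T+1$, then with constant probability node $i$ has no earlier neighbor and a wrong signal.

In the remaining case, put $R=\max\{R_0,2\sqrt{\tau_i}\}$. If $R\le\ell/4$, then $R=O(m_i)$, and we apply the shell at a point with $|x|=r(\tau_i)$. If $R>\ell/4$, then $\ell\le8m_i$, and we apply the slab. Either way, $P_i^-\ge e^{-Cm_i^{d-1}}\ge e^{-C\ell^{d-1}}$ for a constant $C$. Since $i\ge\ell^d$, the term $2e^{-i/3}$ in (1) is at most $P_i^-/2$ once $\ell_0$ is large. ∎

## 6 Healing of Wrong Cascades

In this section $d\ge2$. We cover the wrong nodes by a region that is guaranteed to keep containing them. The difficulty is that many small wrong cascades may merge into a complicated shape. We therefore describe the region by a function in which their contributions add.

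### 6.1 An additive barrier

Define
$$g(x,\tau)=\tau^{-\alpha}\exp\Big(-\frac{|x|^2}{4\kappa\tau}\Big).$$
For every unit vector $\nu$, differentiation gives
$$\partial_\tau g-\kappa\operatorname{tr}_\nu\nabla^2g=\frac{(x\cdot\nu)^2}{4\kappa\tau^2}\,g\ge0.\tag{3}$$
Give each cell a weight $w_z\ge0$, and put
$$\Psi(x,\tau)=\sum_zw_z\,g(x-z,\tau),$$
where $z$ runs over the cell centers, extended periodically to $\mathbb R^d$. The inequality in (3) is linear, so it also holds for $\Psi$. This is what allows a level set of $\Psi$ to confine the wrong nodes (proof in Appendix B.1).

**Lemma 6.1.** *Let $T$ be an integer that is large in terms of $d$. Let $K\le e^{T/2}$, $\theta\in[1,2]$ and $0\le w_z\le T^d$. Suppose that*

1. *every node with $\tau\in[T/2,T]$ and $\Psi<\theta$ is correct;*
2. *$w_z\ge3(2T)^\alpha$ for every cell that is not $j$-regular for some $j\in[T,2T]$.*

*Then every point with $\tau\in[T,2T]$ and $\Psi<\theta-2T^{-0.02}$ is positive.*

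### 6.2 Removing defects scale by scale

We use an integer $T_0$ and a length $L$, chosen as follows.

- Under (A), $T_0$ is large in terms of $d$, $L=e^{2T_0}$, and $p_0$ is chosen afterwards.
- Under (B), $T_0=\lceil4\ln K\rceil$ and $L=T_0^2$.

Assume $\ell\ge3L$. Group the cells into a grid of *blocks* with side lengths in $[L,3L]$. For a block $Q$, let $Q^+$ be the union of $Q$ and the blocks touching it. Conditions (A) and (B) serve to start the process (proof in Appendix B.2).

**Lemma 6.2.** *Each block $Q$ has an event $D_Q$, determined by the arrivals and signals in $Q^+$, with $\Pr[D_Q]\le\frac12\exp(-e^{T_0/10})$. Outside $D_Q$, all nodes of $Q$ with log-time in $[T_0/2,T_0]$ are correct.*

Put $T_k=2^kT_0$. A block $Q$ has a *$k$-defect* if one of its cells is not $j$-regular for some $j\in[T_k,T_{k+1}]$, or if $k=0$ and $D_Q$ occurs. A block has at most $(6L)^d$ cells, so (2) gives
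$$\Pr[Q\text{ has a $k$-defect}]\le\exp(-e^{T_k/10}).\tag{4}$$
The *rank* $\rho(Q)$ of a defective block is the largest such $k$, which is almost surely finite. Its *mass* is
$$W_Q=3(6L)^d\,T_{\rho(Q)+1}^\alpha.$$
Other blocks have mass 0. The least possible positive mass is $W_*=3(6L)^dT_1^\alpha$.

For $T_k\le\ell^2$ and $\tau\in[T_k/2,T_k]$, the sum of $g(\cdot,\tau)$ over all periodic copies of a point is $O(T_k^{-\alpha})$. Fix $a_0=a_0(d)\in(0,1]$ such that this sum is at most $T_k^{-\alpha}/(2a_0)$.

**Definition 6.3.** Let $S_0$ be the set of defective blocks, each of which is a *0-cluster*. For $k\ge1$, join two blocks of $S_{k-1}$ if their distance is at most $T_k$, and call the connected components *$k$-clusters*. Let $S_k$ be the union of the $k$-clusters of total mass at least $a_0T_k^\alpha$. The other $k$-clusters are *deleted*.

A block of rank at least $k$ lies in $S_k$, because its own mass prevents earlier deletion. The next lemma says that deleted clusters have healed.

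**Lemma 6.4.** *Let $T_k\le\ell^2$. Every point with $\tau\in[T_k,T_{k+1}]$ at distance at least $T_k$ from $S_k$ is positive. If $S_k$ is empty, every point with $\tau\ge T_k$ is positive.*

*Proof.* Let $\Psi_k$ be the barrier that gives each cell of a block $Q\in S_k$ the weight $3T_{\min\{\rho(Q),k\}+1}^\alpha$, and all other cells the weight 0. The weights in $Q$ sum to at most $W_Q$. They are at most $T_k^d$, and hypothesis 2 of Lemma 6.1 holds with $T=T_k$. For $\tau\le T_{k+1}$, the cells at distance at least $T_k$ from $x$ contribute at most $T_k^{O(1)}e^{-\Omega(T_k)}\le1/T_k$ to $\Psi_k(x,\tau)$.

Put $\theta_0=2$ and $\theta_{k+1}=\theta_k-3T_k^{-0.02}$. For $T_0$ large, all $\theta_k\ge1$. We prove by induction that hypothesis 1 holds for $\Psi_k$, $\theta_k$ and $T_k$.

For $k=0$, we have $\Psi_0>2$ on every defective block during $[T_0/2,T_0]$, so Lemma 6.2 applies.

Assume the hypothesis for $k$. By Lemma 6.1,
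$$\text{every point with }\tau\in[T_k,T_{k+1}]\text{ and }\Psi_k<\theta_{k+1}+T_k^{-0.02}\text{ is positive.}\tag{5}$$
Suppose $T_{k+1}\le\ell^2$, and take a point in this time range with $\Psi_{k+1}<\theta_{k+1}$. There are two cases.

- The point is within distance $T_k$ of a deleted $(k+1)$-cluster. That cluster contributes at most $1/2$ to $\Psi_k$, and the rest of $S_k$ is more than $T_k$ away from the point. So $\Psi_k\le1/2+1/T_k$.
- It is not. The weights on $S_{k+1}$ have not decreased, so $\Psi_k\le\Psi_{k+1}+1/T_k$.

In both cases (5) applies, which completes the induction.

The first assertion follows from (5), since $\Psi_k\le1/T_k$ at the points concerned. If $S_k$ is empty, then no block has rank at least $k$, so every point with $\tau\ge T_k$ is regular. Lemma 4.4 with $A=\{\eta\le4\ln\tau\}$ extends positivity past $T_{k+1}$, by induction on the arrivals. ∎

We never replace a cluster by a larger simple shape, so no constant factor is lost in passing from one scale to the next. This is why the following bound has the exact exponent $\alpha$.

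**Lemma 6.5.** *Let $\beta=e^{T_0/20}/W_*$. For every block $Q$ and every $k$,*
$$\Pr[Q\in S_k]\le2\exp(-a_0\beta T_k^\alpha/2).$$

*Proof.* Suppose $Q\in S_k$. Let $\mathcal C$ be its $k$-cluster, with mass $N\ge a_0T_k^\alpha$. For each $j\le k$, the set $\mathcal C$ is a union of $j$-clusters that were not deleted. Their number is therefore at most $N/\max\{W_*,a_0T_j^\alpha\}$.

We build a spanning tree of $\mathcal C$, rooted at $Q$. For $j=1,\dots,k$, join the $(j-1)$-clusters inside each $j$-cluster by a tree of edges of length at most $T_j$. Give these edges the label $j$ and the cost $(d+1)\ln T_j$. The total cost is at most
$$(d+1)N\sum_{j\ge1}\frac{\ln T_j}{\max\{W_*,a_0T_{j-1}^\alpha\}}=O\Big(\frac{N\ln^2W_*}{W_*}\Big)\le\frac{\beta N}2.$$
Here the implied constant depends only on $d$, and we used $\ln W_*=O(T_0)$.

Put $X_{Q'}=e^{\beta W_{Q'}}\mathbf 1[W_{Q'}>0]$. Summing over all labeled trees $\mathcal T$ of blocks rooted at $Q$ whose edges of label $j$ have length at most $T_j$, we have shown that
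$$\mathbf 1[Q\in S_k]\le e^{-a_0\beta T_k^\alpha/2}\sum_{\mathcal T}e^{-\operatorname{cost}(\mathcal T)}\prod_{Q'\in\mathcal T}X_{Q'}.$$

By (4), for $T_0$ large,
$$\mathbb E\big[X_{Q'}^{5^d}\big]\le\sum_{j\ge0}\exp\big(5^d2^{j\alpha}e^{T_0/20}-e^{T_j/10}\big)\le1.$$
The blocks can be colored with $5^d$ colors so that blocks of one color have disjoint sets $Q^+$, and hence independent masses. Hölder's inequality over the colors shows that each product above has expectation at most 1.

At most $T_j^d$ blocks lie within distance $T_j$ of a given block. So the sum of $e^{-\text{cost}}$ over the choices of one edge leaving a block is at most $\sum_{j\ge1}1/T_j\le1/8$. There are at most $4^m$ rooted plane trees with $m$ edges. Hence $\sum_{\mathcal T}e^{-\operatorname{cost}(\mathcal T)}\le\sum_{m\ge0}(4/8)^m=2$. ∎

### 6.3 Proof of Theorem 4.2

By enlarging $C$, we may assume that $m_i$ exceeds any given constant. In particular, $\ell\ge3L$, $\tau_i-1\ge T_0$ and $m_i^2\le\tau_i+1$. Put $\gamma=a_0\beta/2$, and let $k^*$ be the largest $k$ with $T_k\le\ell^2$.

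If $\tau_i-1\ge T_{k^*}$, then Lemmas 6.4 and 6.5 give
$$1-P_i^+\le\Pr[S_{k^*}\neq\emptyset]\le2\ell^de^{-\gamma T_{k^*}^\alpha},$$
where $T_{k^*}>\ell^2/2\geq m_i^2/2$.

Otherwise, $I_i$ is covered by at most two intervals $[T_k,T_{k+1}]$, each with $k\le k^*$ and $T_k\ge m_i^2/4$. At most $T_k^d$ blocks lie within distance $T_k$ of a given point. By the same lemmas, each interval contributes at most $2T_k^de^{-\gamma T_k^\alpha}$ to $1-P_i^+$.

In both cases, half of the exponent absorbs the polynomial factor, and
$$1-P_i^+\le C\exp(-2^{-d}\gamma m_i^{d-1}).$$
Since $i\ge m_i^d$, the term $2e^{-i/3}$ in (1) satisfies a bound of the same form. This proves the theorem with $c=2^{-d}\gamma$.

Under (B), $W_*$ is polynomial in $T_0$, so $\gamma\to\infty$ as $K\to\infty$. Thus $c\ge2$ for $K$ large. ∎

## 7 Conclusion

The logarithmic number of mistakes on $G(n,q)$ is not attainable on a random geometric graph of any fixed dimension. On the circle, a constant fraction of the nodes is wrong in expectation at every radius. With accurate signals or a constant quorum, wrong cascades heal in every dimension $d\ge2$, at the rate given by Theorems 4.1 and 4.2. In two dimensions the healing is so slow that $n^{1-o(1)}$ mistakes remain.

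We leave the following questions open.

- Does Theorem 4.2 hold for the plain Majority Algorithm at every $p>1/2$?
- For the plain Majority Algorithm in dimension three, our bounds on $\mathcal E_i$ under (A) are negative powers of the expected degree, as long as $m_i<\ell$. Is the true power large enough to give $O((\log n)^{3/2})$ mistakes without a quorum?
- How quickly must $d$ grow with $n$ for $O(\log n)$ mistakes to become possible?

## A Proofs on a Single Vote

### A.1 Proof of Lemma 4.4

Use the boxes from the definition of $\lfloor\tau\rfloor$-regularity. The cylinder of earlier neighbors has volume $v_de^\tau$, and the boxes meeting its boundary have total volume $O(\tau^{-20}e^\tau)$.

Points of $A$ have real time at least $\tau^{-4}e^\tau$. So a box inside the cylinder that meets $A$ has diameter $O(\tau^{-16})$ in the coordinates $(\xi,\eta)$, and all its nodes are correct. Hence there are at least $(\frac12+\tau^{-3}-O(\tau^{-20}))v_de^\tau$ correct neighbors, out of at most $(1+O(\tau^{-20}))v_de^\tau$. The margin is at least $\tau^{-3}v_de^\tau\ge e^{\tau/2}\ge K$. ∎

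### A.2 Proof of Lemma 4.5

We first show that, for $\|H\|,|a|,|\sigma|\le\delta\le1/4$,
$$\pi\big(\nu\cdot\xi+\tfrac12\xi^TH\xi-a\eta<\sigma\big)=\frac12+\frac{v_{d-1}}{v_d}\big(a+\sigma-\kappa\operatorname{tr}_\nu H\big)+O(\delta^2),\tag{6}$$
where $v_0=1$.

Write $\xi=u\nu+\zeta$ with $\zeta\perp\nu$, so that $|u|\le h:=\sqrt{1-|\zeta|^2}$. Put $u_*=\sigma+a\eta-\frac12\zeta^TH\zeta$, and note that $|u_*|\le2\delta(1+\eta)$. The inequality in (6) reads $u(1+\vartheta)<u_*$ with $|\vartheta|\le2\delta$. For fixed $\zeta$ and $\eta$, its solution set differs from $\{u<u_*\}$ by a set of length $O(\delta^2(1+\eta))$.

The set $\{u\in[-h,h]:u<u_*\}$ has length $h+u_*$, unless $h<|u_*|$. In that case the error is at most $|u_*|$, and the $\zeta$ concerned have measure $O(\delta^2(1+\eta)^2)$. Now integrate over $\zeta$ and $\eta$. The mean of $\eta$ is 1, and the mean of $\zeta^TH\zeta$ over the unit ball of $\nu^\perp$ is $\operatorname{tr}_\nu H/(d+1)$. This gives (6).

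Let $A$ be the set where $\eta\le4\ln\tau$ and the inequality in (6) holds with $\sigma-4\tau^{-10}$ in place of $\sigma$. The left side of that inequality is 3-Lipschitz, so all neighbors within $\tau^{-10}$ of $A$ are correct. For $C_d$ large, (6) gives
$$\pi(A)\ge\tfrac12+\Omega(\tau^{-5/2})-O(\tau^{-4})\ge\tfrac12+\tau^{-3}.$$
Lemma 4.4 completes the proof. ∎

## B Proofs for the Upper Bound

### B.1 Proof of Lemma 6.1

Throughout, $\tau\in[T/2,2T]$. The notation $\tilde O$ hides powers of $\ln T$ and constants depending on $d$.

*Derivatives.* The terms of $\Psi$ with $|x-z|>\sqrt T\ln T$ contribute at most $T^{O(1)}e^{-\Omega(\ln^2T)}$ to $\Psi$ and to its derivatives of order at most three. Differentiating the other terms shows that, for $j+k\le3$,
$$|\nabla^j\partial_\tau^k\Psi|\le\tilde O(T^{-j/2-k})(1+\Psi).\tag{7}$$
In particular, (7) bounds the first derivatives of $\ln(1+\Psi)$. So if $\Psi(y,\tau)\le2$, then $\Psi\le3$ within distance $2T^{0.45}$ of $y$ and within log-time $5\ln(2T)$ of $\tau$. We use (7) only in such regions.

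*Safe points.* Put $\lambda=T^{-1.8}$ and $s=T^{-1.02}$, and define
$$F(x,\tau)=s\tau+\min_{y\in\mathbb R^d}\big\{\Psi(y,\tau)+\lambda|x-y|^4\big\}.$$
Call a point *safe* if $F<\theta$. Since $F\le\Psi+2T^{-0.02}$, it suffices to show that every safe point with $\tau\in[T,2T]$ is positive.

At a safe point, a minimizer $y$ satisfies $\Psi(y,\tau)<2$ and $|x-y|\le2T^{0.45}$. By (7),
$$\Psi(x,\tau)\le\Psi(y,\tau)+\tilde O(T^{-0.05})\le\Psi(y,\tau)+s\tau<\theta.$$
By hypothesis 1, safe nodes with $\tau\le T$ are therefore correct. Safe points with $\tau\ge T$ are regular, because otherwise hypothesis 2 would give $\Psi(x,\tau)\ge3e^{-O(1/T)}>2$.

Fix a safe point $(x,\tau)$ with $\tau\ge T$. By induction on the arrivals, assume that all safe nodes with log-time in $[T/2,\tau)$ are correct. Let $y$ be a minimizer, and let $v$, $H$ and $\dot\Psi$ be the gradient, Hessian and time derivative of $\Psi$ at $(y,\tau)$. Write $v=\mu\nu$ with $\mu\ge0$ and $\nu$ a unit vector. Minimality of $y$ and (3) give
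$$v=4\lambda|x-y|^2(x-y),\qquad H\succeq-12\lambda|x-y|^2I,\qquad\dot\Psi\ge\kappa\operatorname{tr}_\nu H.\tag{8}$$
Consider a neighbor with $\eta\le5\ln\tau$, and put $\Delta=F(x+\xi,\tau-\eta)-F(x,\tau)$. If $\Delta\le0$, this neighbor is safe and hence correct.

*Case 1: $\mu\ge T^{-0.96}$.* Use $y+\xi$ in the minimum that defines $F(x+\xi,\tau-\eta)$. By (7),
$$\Delta\le v\cdot\xi+\tfrac12\xi^TH\xi-(\dot\Psi+s)\eta+\tilde O(T^{-1.5}).$$
We apply Lemma 4.5 with the matrix $H/\mu$ and with
$$a=\frac{\dot\Psi+s}{\mu},\qquad\sigma=-\frac{T^{-1.4}}{\mu},\qquad\delta=\frac{\tilde O(T^{-1})}{\mu}=\tilde O(T^{-0.04}).$$
By (8), $a+\sigma-\kappa\operatorname{tr}_\nu(H/\mu)\ge s/(2\mu)$. On the other hand, $C_d\delta^2\le\tilde O(T^{-1.04})/\mu\le s/(4\mu)$. Also $\tau^{-5/2}\le s/(4\mu)$, because $\mu\le1$. So the point is positive.

*Case 2: $\mu<T^{-0.96}$.* By (8), $|x-y|\le T^{0.28}$. The Hessian of $\lambda|\cdot-y|^4$ is then $O(T^{-1.24})$ on the unit ball around $x$, and (8) also gives $\dot\Psi\ge-O(T^{-1.24})$. This time use $y$ itself in the minimum. The gradient of $\lambda|\cdot-y|^4$ at $x$ equals $v$, so
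$$\Delta\le\mu\,\nu\cdot\xi-s\eta+\tilde O(T^{-1.24}).$$
Define
$$A=\{\nu\cdot\xi\le0,\ T^{-0.2}\le\eta\le4\ln\tau\}\ \cup\ \{0\le\nu\cdot\xi\le T^{-0.07},\ 1\le\eta\le2\}.$$
On the first part, $\mu\,\nu\cdot\xi-s\eta\le-T^{-1.22}$. On the second, it is at most $T^{-1.03}-T^{-1.02}$. Hence $\Delta<0$ within distance $\tau^{-10}$ of $A$. Finally,
$$\pi(A)\ge\tfrac12-T^{-0.2}-\tau^{-4}+\Omega(T^{-0.07})\ge\tfrac12+\tau^{-3}.$$
By Lemma 4.4, the point is positive. ∎

### B.2 Proof of Lemma 6.2

*Under (A).* Put $m=\lfloor L\rfloor$. Let $D_Q$ be the event that, among the nodes arriving before log-time $T_0$, one of the following holds:

- some node of $Q^+$ has a wrong signal;
- there is a path of $m$ nodes that starts in $Q$ and has decreasing arrival times.

Such a path stays in $Q^+$. A wrong node with a correct signal has a wrong earlier neighbor. So by tracing back from a wrong node of $Q$, we either reach a wrong signal in $Q^+$ or find such a path.

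The expected number of paths is at most $(3L)^dv_d^{m-1}e^{T_0m}/m!$. Since $L=e^{2T_0}$, this is at most $e^{-L}$ for $T_0$ large. Now choose $p_0$ such that $(9L)^de^{T_0}(1-p_0)\le e^{-L}$. Then $\Pr[D_Q]\le2e^{-L}$, which suffices.

*Under (B).* Put $\tau_*=\ln(K/(2v_d))=T_0/4+O(1)$. Let $D_Q$ be the event that some cell of $Q^+$ is not $j$-regular for some $j\in[\lfloor\tau_*\rfloor,T_0+1]$, counting either all nodes or only those with correct signals. By (2), its probability is at most $T_0^{O(1)}\exp(-\Omega(e^{T_0/8}))$, which suffices for $K$ large.

Assume that $D_Q$ does not occur. Below, $o(1)$ refers to $K\to\infty$. Put $\varepsilon=\ln(p+\frac12)>0$ and $u_k=\tau_*+k\varepsilon$. Let $Q_k$ be the set of points at distance at least $k+1$ from the complement of $Q^+$. We claim that, as long as $u_k\le T_0+1$, every node of $Q_k$ that arrives by log-time $u_k$ and has a correct signal is correct.

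For $k=0$, such a node has at most $(1+o(1))K/2<K$ earlier neighbors, so it outputs its signal.

For the inductive step, let $x\in Q_{k+1}$ and $\tau\in[u_k,u_{k+1}]$. The unit ball around $x$ lies in $Q_k$. It contains at least $(p-o(1))v_de^{u_k}$ correct nodes, and at most $(1+o(1))v_de^{u_k+\varepsilon}$ nodes in all. Hence
$$M(x,\tau)\ge\big(p-\tfrac12-o(1)\big)v_de^{u_k}\ge2.\tag{9}$$
A node arriving at $(x,\tau)$ either outputs its signal because it lacks a quorum, or is correct. This proves the claim.

We reach log-time $T_0$ in $O(T_0/\varepsilon)$ steps. For $K$ large this is less than $L-1=T_0^2-1$, so $Q\subseteq Q_k$ throughout. For $\tau\ge T_0/2$, the margin in (9) is $\Omega(K^2)$ and so exceeds $K$. Hence every node of $Q$ with log-time in $[T_0/2,T_0]$ is correct. ∎
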